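\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defini}{Definition}[section]

\begin{document}

\begin{frontmatter}

\title{Mixed strong Nash equilibria and collinear payoffs:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns finite games with a strong Nash equilibrium in which the players randomize. Braggion, Gatti, Lucchetti and Sandholm proved that if a two--player game has such an equilibrium with full support, then all its outcomes lie on one line. The line is vertical, horizontal or negatively sloped, and it can be taken negatively sloped if the equilibrium is super strong. We prove this theorem in three short steps, with no multipliers and no analysis of submatrices. The argument shows that the ratio of the two payoffs is constant on a small open set, which forces the payoff matrices to be proportional. We then recover the theorem that, for any number of players, games with a non--pure 2--strong Nash equilibrium have zero measure.
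\end{abstract}

\end{frontmatter}

\section{Introduction}

A Nash equilibrium is stable against deviations by single players, but several players may still gain by changing their strategies together. Aumann's \emph{strong Nash equilibrium}~\cite{A} excludes this: no coalition can make all its members better off. A \emph{super strong Nash equilibrium} also excludes deviations that help some members and hurt none, while a \emph{$k$--strong Nash equilibrium}~\cite{AFM} is tested only against coalitions of size at most $k$.

These requirements are hard to reconcile with randomization. Dubey~\cite{D} showed that in a generic finite game every strong Nash equilibrium is pure. Braggion, Gatti, Lucchetti and Sandholm~\cite{BGLS} described the exceptional two--player games. Their main theorem says that the outcomes in the support of a strong Nash equilibrium are collinear. It is also the main result of the journal version~\cite{BGLSS}, written with von Stengel. Related results tie zero--sum structure to other hypotheses. Moulin and Vial~\cite{MV} consider improvements by correlation. Adler, Daskalakis and Papadimitriou~\cite{ADP} obtain collinearity when the players have opposite preferences over \emph{all} mixed profiles; see also~\cite{KPS}. None of these results is used below.

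The proof in~\cite{BGLS} has four stages.\footnote{Our comparison and theorem numbers refer to~\cite{BGLS}. We have not been able to consult the full text of~\cite{BGLSS}, and we know of no proof outside these two papers.} It writes down the Karush--Kuhn--Tucker conditions. A five--step lemma then shows that, apart from degenerate games, neither player can change the opponent's payoff by deviating alone. Next, each row and each column of the bimatrix is shown to be collinear. Finally, the resulting lines are matched through $2\times2$ submatrices, with a separate deviation for the case in which two opposite entries equal the equilibrium payoff pair.

Our contribution is a simpler proof of the whole theorem. We keep one idea of~\cite{BGLS}, used there for pure strategies: fix a deviation of one player and perturb the equilibrium strategy of the other. We apply it to the \emph{mixed deviations that do not hurt the opponent}. These form a set with nonempty interior simply because they are cut out by one linear inequality, so the first two stages are not needed. Inside this set we can stay away from the equilibrium payoff pair, so the matching of lines reduces to observing that a function of two variables which depends on neither of them is constant. The strong and super strong cases are proved together.

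\section{Preliminaries}

For real vectors, $u\ge w$ and $u\gg w$ mean weak and strict inequality in every coordinate, and $u>w$ means that $u\ge w$ and $u\ne w$. The transpose of $u$ is $u^t$.

In a finite game with $n$ players, player $i$ has $m_i$ actions and receives the expected payoff $U_i(x)$ at a profile $x=(x_1,\dots,x_n)$ of mixed strategies. The profile is \emph{fully mixed} if $x_i\gg0$ for all $i$. An \emph{outcome} is the payoff vector of a pure profile. For a nonempty coalition $C$ we put $U_C=(U_i)_{i\in C}$. A \emph{deviation} of $C$ from $x$ is a mixed profile $z$ with $z_j=x_j$ for all $j\notin C$.

\begin{defini}
A profile $x$ is a \emph{strong Nash equilibrium} if no coalition $C$ has a deviation $z$ with $U_C(z)\gg U_C(x)$. It is a \emph{$k$--strong Nash equilibrium} if this holds for all $C$ with $|C|\le k$. It is a \emph{super strong Nash equilibrium} if no coalition $C$ has a deviation $z$ with $U_C(z)>U_C(x)$.
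\end{defini}

Every super strong Nash equilibrium is strong. All three kinds are Nash equilibria, so they obey the \emph{indifference principle}: each action that player $i$ uses with positive probability earns exactly $U_i(x)$ against the strategies of the others.

\section{Mixed strong Nash equilibria of bimatrix games}

Let $A=(a_{ij})$ and $B=(b_{ij})$ be the $m_1\times m_2$ payoff matrices of the row player and the column player. In this section we write the equilibrium as $(x,y)$.

\subsection{Equilibria with full support}

Subtracting a constant from a player's payoffs changes no preference, so we may take the equilibrium payoffs to be zero. The following is Theorem~3.1 of~\cite{BGLS}.

\begin{thm}\label{main}
Let $(x,y)$ be a fully mixed strong Nash equilibrium of $(A,B)$ with $x^tAy=x^tBy=0$. Then all the outcomes $(a_{ij},b_{ij})$ lie on a line through the origin that is vertical, horizontal or of negative slope. If $(x,y)$ is super strong, they lie on a line through the origin of strictly negative slope.
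\end{thm}

\begin{proof}
For arbitrary $p\in\R^{m_1}$ and $q\in\R^{m_2}$ put $F(p,q)=(p^tAq,\;p^tBq)$. Positive vectors can be rescaled to mixed strategies, so
\begin{equation}\label{eff}
\text{there are no } p\gg0,\ q\gg0 \text{ with } F(p,q)\gg0 .
\end{equation}
Consider the sets
\[
P=\{p\gg0:\ p^tBy\ge0\},\qquad Q=\{q\gg0:\ x^tAq\ge0\}.
\]
They contain $x$ and $y$ respectively, and each is the intersection of an open set with a closed half--space (or with the whole space). Hence both have nonempty interior.

\medskip
\emph{Step 1. For $p\in P$, the range of the linear map $F(p,\cdot)$ lies on a line through the origin. The same holds for $F(\cdot,q)$ with $q\in Q$.}

Otherwise $F(p,\cdot)$ is onto $\R^2$, so $F(p,w)=(1,1)$ for some $w$. By indifference $Ay=0$. For small $\varepsilon>0$ we then have $y+\varepsilon w\gg0$ and
\[
F(p,\,y+\varepsilon w)=(\varepsilon,\ p^tBy+\varepsilon)\gg0,
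\]
contrary to~\eqref{eff}. The claim for $q$ follows by exchanging the players.

\medskip
\emph{Step 2. All the outcomes lie on a line $L$ through the origin.}

If $A=0$, take the vertical axis. Otherwise, since a nonzero polynomial cannot vanish on a nonempty open set, there are open balls $P'\subset P$ and $Q'\subset Q$ with $p^tAq\ne0$ throughout $P'\times Q'$. On this product, Step~1 says that the slope
\[
\frac{p^tBq}{p^tAq}
\]
changes neither when $q$ alone varies nor when $p$ alone varies. It is therefore a constant $c$. The polynomial $p^t(B-cA)q$ vanishes on the open set $P'\times Q'$, so $B=cA$.

\medskip
\emph{Step 3. The line has the stated direction.}

If all the outcomes are zero, choose $L$ of slope $-1$. Otherwise $L$ carries outcomes on both sides of the origin, because $\sum_{i,j}x_iy_j\,(a_{ij},b_{ij})=(0,0)$ and all the weights are positive. Each nonzero point of $L$ is thus a positive multiple of an outcome. Hence $L$ contains no point $u\gg0$, and in the super strong case no point $u>0$. These are the two assertions.
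\end{proof}

Call a two--player game \emph{strictly competitive} if a positive affine change of one player's payoffs makes it zero sum. Undoing the normalization gives the form of the theorem stated as Corollary~3.1 in~\cite{BGLS}.

\begin{cor}
A bimatrix game with a fully mixed super strong Nash equilibrium is strictly competitive. A bimatrix game with a fully mixed strong Nash equilibrium is strictly competitive or gives one player a constant payoff.
\end{cor}

\subsection{Equilibria with arbitrary support}

Deleting unused actions only removes deviations, and it makes the equilibrium fully mixed. Theorem~\ref{main} therefore gives the following.

\begin{cor}
Let $(x,y)$ be a strong Nash equilibrium of $(A,B)$. The outcomes $(a_{ij},b_{ij})$ with $x_iy_j>0$ lie on a line through $(x^tAy,\,x^tBy)$ that is vertical, horizontal or of negative slope. If $(x,y)$ is super strong, the slope can be taken strictly negative.
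\end{cor}

\section{Games with any number of players}

For completeness we deduce the genericity results, Theorems~3.2 and~4.1 of~\cite{BGLS}. The plan of freezing all but two players and counting dimensions is taken from that paper, whose authors credit A.~Lewis for a decisive contribution to it. We solve the equations explicitly, so no semialgebraic geometry is needed.

\begin{thm}
Fix the players and their action sets. The games that have a 2--strong Nash equilibrium in which some player randomizes form a set of Lebesgue measure zero.
\end{thm}

\begin{proof}
\emph{Step 1. Reduction to full support.} There are finitely many support profiles, so fix one. Delete the unused actions, and then the players left with a single action. The equilibrium stays 2--strong. This reduction is a coordinate projection of the space of games, under which preimages of null sets are null. We may thus assume that the equilibrium $x$ is fully mixed and that all $m_i\ge2$. If only one player is left, indifference confines the game to a hyperplane. So let $n\ge2$.

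\medskip
\emph{Step 2. The equations.} Put $v_i=U_i(x)$ and apply Theorem~\ref{main} to players 1 and 2, with the other strategies frozen. It gives a line through $(v_1,v_2)$. By symmetry between these two players, it suffices to treat the games for which this line is not horizontal. Then, for some real $c$ and all actions $s_1,s_2$,
\begin{equation}\label{line}
U_1(s_1,s_2,x_3,\dots,x_n)=v_1+c\,\bigl(U_2(s_1,s_2,x_3,\dots,x_n)-v_2\bigr).
\end{equation}
Writing $x_{-i}$ for the strategies of the players other than $i$, we also have
\begin{equation}\label{ind}
U_i(s_i,x_{-i})=v_i\qquad\text{for all $i\ge2$ and all actions $s_i$.}
\end{equation}

\medskip
\emph{Step 3. The count.} A game has $D=n\,m_1\cdots m_n$ payoff entries, and \eqref{line}--\eqref{ind} are $E=m_1m_2+\sum_{i\ge2}m_i$ equations. Their left sides are averages, with positive weights, of pairwise disjoint sets of entries. Mark one entry in each set, and solve for the marked entries, first in~\eqref{ind} and then in~\eqref{line}. This expresses the game as a smooth function of $x$, $v$, $c$ and the unmarked entries. These parameters range over an open subset of an affine space of dimension
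\[
\sum_{i=1}^n(m_i-1)+n+1+(D-E)=D+1-m_1(m_2-1)<D .
\]
A smooth image of such a set has measure zero in $\R^D$.
\end{proof}

\section{Concluding remarks}

We have derived the collinearity theorem of~\cite{BGLS}, for strong and super strong equilibria, from two elementary facts: a linear map into the plane is onto or has its range on a line, and a polynomial is determined by its values on an open set.

The argument is specific to two players, where a deviation must respect only one inequality in order to hurt nobody. With several opponents there are several inequalities, and the set they define may have empty interior. The conclusion itself fails in that setting: Proposition~4.1 of~\cite{BGLS} gives a three--player strong Nash equilibrium with a strictly Pareto dominated outcome in its support. We do not address the question, raised there, of describing the geometry of such games.

\begin{thebibliography}{9}

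\bibitem{ADP}
I.~Adler, C.~Daskalakis, C.~H. Papadimitriou.
A note on strictly competitive games.
In \emph{Internet and Network Economics (WINE 2009)}, 471--474. Springer, 2009.

\bibitem{AFM}
N.~Andelman, M.~Feldman, Y.~Mansour.
Strong price of anarchy.
\emph{Games and Economic Behavior} 65 (2009), 289--317.

\bibitem{A}
R.~J. Aumann.
Acceptable points in general cooperative $n$-person games.
In \emph{Contributions to the Theory of Games IV}, 287--324. Princeton University Press, 1959.

\bibitem{BGLS}
E.~Braggion, N.~Gatti, R.~Lucchetti, T.~Sandholm.
Strong Nash equilibria and mixed strategies.
arXiv:1502.05629, 2015.

\bibitem{BGLSS}
E.~Braggion, N.~Gatti, R.~Lucchetti, T.~Sandholm, B.~von Stengel.
Strong Nash equilibria and mixed strategies.
\emph{International Journal of Game Theory} 49 (2020), 699--710.

\bibitem{D}
P.~Dubey.
Inefficiency of Nash equilibria.
\emph{Mathematics of Operations Research} 11 (1986), 1--8.

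\bibitem{KPS}
M.~A. Khan, A.~P. Pedersen, D.~Schrittesser.
Two-person adversarial games are zero-sum: an elaboration of a folk theorem.
arXiv:2403.04029, 2024.

\bibitem{MV}
H.~Moulin, J.-P. Vial.
Strategically zero-sum games: the class of games whose completely mixed equilibria cannot be improved upon.
\emph{International Journal of Game Theory} 7 (1978), 201--221.

\end{thebibliography}

\end{document}
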